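\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\QC}{\textsc{QuickCluster}}

\title{A Short Proof of the Combinatorial Approximations\\
for Weighted Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of two guarantees, due to Ostovari and Zarei, for the
randomized $O(n^2)$-time algorithm \QC{} for weighted correlation clustering:
\begin{itemize}
\item It is a $3$-approximation under probability constraints.
\item It is a $1.6$-approximation under probability and triangle inequality
constraints.
\end{itemize}
The algorithm, its rounding functions and the factors are unchanged, and both
bounds hold against the standard linear programming relaxation. The original
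proof of the second guarantee rests on $112$ tabulated values and $48$
maximizations of two-variable polynomials. Ours has three cases. One is the
argument for the factor $3$, one follows from the AM--GM inequality, and one
ends in three quadratics with negative discriminants.
\end{abstract}

\section{Introduction}

In weighted correlation clustering, each pair of vertices $i,j$ of an
$n$-element set $V$ has a similarity $w^+_{ij}\ge0$ and a difference
$w^-_{ij}\ge0$. A clustering is a partition of $V$. It pays $w^-_{ij}$ for each
pair it keeps together and $w^+_{ij}$ for each pair it separates, and we seek a
clustering $OPT$ of least total cost.

We always assume the \emph{probability constraints} $w^+_{ij}+w^-_{ij}=1$. The
\emph{triangle inequality constraints} are the further requirements
$w^-_{ik}\le w^-_{ij}+w^-_{jk}$. Both hold in clustering aggregation, where
$w^-_{ij}$ is the fraction of some given clusterings that separate $i$ from $j$
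\citep{GMT}.

The standard relaxation, with one variable per unordered pair, is
\begin{equation}\label{eq:lp}
\text{minimize }\sum_{i<j}\bigl((1-x_{ij})w^-_{ij}+x_{ij}w^+_{ij}\bigr)
\quad\text{subject to}\quad x_{ik}\le x_{ij}+x_{jk},\quad 0\le x_{ij}\le1 .
\end{equation}
The indicator of the pairs separated by a clustering is feasible, so the optimal
value $\cost(LP)$ is at most $\cost(OPT)$.

\subsection{Related works}

The problem goes back to \citet{BBC}, and \citet{CGW} rounded \eqref{eq:lp}
within a factor $4$ on unweighted complete graphs. \citet{ACN} analyzed random
pivots by charging costs to triangles. Their combinatorial algorithm has factor
$5$ under probability constraints and factor $2$ under both kinds of constraints.
\citet{CMSY} applied rounding functions to a solution of \eqref{eq:lp} and
obtained $2.06$ and $1.5$, the latter by a computer-assisted proof. Stronger
relaxations now give smaller factors; see, for example, \citet{GS}.

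\citet{OZ} applied the rounding function to the weights themselves, so that no LP
is solved. Their algorithm \QC{} attains the factors $3$ and $1.6$ in $O(n^2)$
time. \citet{DMN} list $1.6$ as the best combinatorial factor under both kinds of
constraints, and we know of no proof of it other than the original one. For
clustering aggregation, \citet{ACCDN} recently gave a fast
$(1.21+\varepsilon)$-approximation. It samples the input clusterings, which a
general instance does not supply.

\subsection{Our Contributions}

We reprove Theorems 2 and 3 of \citet{OZ} in full; they are
Theorems~\ref{thm:three} and~\ref{thm:metric} below. Both reduce to an inequality
about one triangle, and almost all of the difficulty is in that inequality for
the factor $1.6$. The original proof enumerates the linear pieces of the rounding
function on each of the three sides, together with the ways to cluster the
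triangle.

We ask only whether the triangle has a \emph{firm} side, meaning a side that is
rounded with certainty the way a reference clustering treats it. If there is no
firm side, the lemma that gives the factor $3$ applies. If there is one, the
triangle inequality eliminates it, and the other two sides can be replaced by
points on the sloped piece of the rounding function. The pieces therefore need
not be enumerated. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering
\caption{What is checked in the two proofs of the factor $1.6$.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
 & \citet{OZ} & This paper\\ \hline
Pairs & $6$ one-variable bounds & no separate condition\\ \hline
Triangles & $112$ tabulated values & the lemma for the factor $3$\\
 & $48$ two-variable maximizations & $4$ AM--GM bounds, $3$ discriminants\\ \hline
\end{tabular}
\end{table}

The reduction to triangles (Theorem~\ref{thm:reduce}) is not new, and we prove it
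for completeness. It is the method of \citet{ACN} in the form of
\citet[Section~2.1]{CMSY}, who also allow repeated vertices, combined with the
passage to $0/1$ values used by \citet{OZ}. The last two papers both reduce to
tight triangle inequalities and corner points. Lemma~\ref{lem:bad} is a weighted
form of the bad-triangle argument of \citet{ACN}. Our contribution is the proof
of Theorem~\ref{thm:metric}.

\section{The Clustering Algorithm}

Fix a rounding function $g:[0,1]\to[0,1]$ with $g(0)=0$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\QC{} \citep{OZ}. While unclustered vertices remain, choose one of them, $k$,
uniformly at random as the pivot. Every other unclustered vertex $i$
independently joins $k$ with probability $1-g(w^-_{ik})$. Output $k$ and the
vertices that joined it as one cluster.
\end{minipage}}
\end{center}

There are at most $n$ steps, each taking $O(n)$ time. Call the resulting
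clustering $QC$. Under probability constraints alone, $g(d)=d$. Under both kinds
of constraints, $g$ is
\[
h(d)=\begin{cases}
0 & \text{if } d\le0.35,\\
(d-0.35)/0.28=\frac{25}{7}d-\frac54 & \text{if } 0.35\le d\le0.63,\\
1 & \text{if } d\ge0.63.
\end{cases}
\]

Fix a target factor $\alpha$. For a pair with difference weight $d$ and LP value
$x$, put
\[
f^-=g(d),\quad f^+=1-f^-,\quad \ell=(1-x)d+x(1-d),\quad
J=\alpha\ell-d,\quad K=\alpha\ell-(1-d).
\]
The \emph{surplus} of the pair is $\alpha$ times its LP cost $\ell$, minus what
the algorithm pays for it. This is $J$ if the pair ends up together and $K$ if it
is separated. For a triangle whose sides $e=1,2,3$ carry values $(d_e,x_e)$,
define
\begin{equation}\label{eq:S}
S=\sum_{(a,b,c)}\Bigl(f^+_af^+_b\,J_c+(f^+_af^-_b+f^-_af^+_b)\,K_c\Bigr),
\end{equation}
where $(a,b,c)$ runs over the three cyclic shifts of $(1,2,3)$. Let
\[
L=\{(0,0,0),\,(0,1,1),\,(1,0,1),\,(1,1,0),\,(1,1,1)\}
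\]
be the set of triples $(x_1,x_2,x_3)$ that describe clusterings of a triangle,
and set $w^-_{ii}=0$.

\begin{theorem}\label{thm:reduce}
Suppose that $S\ge0$ whenever $(x_1,x_2,x_3)\in L$ and
$(d_1,d_2,d_3)=(w^-_{jk},w^-_{ki},w^-_{ij})$ for vertices $i,j,k$, not
necessarily distinct. Then
$E[\cost(QC)]\le\alpha\cost(LP)\le\alpha\cost(OPT)$.
\end{theorem}

\begin{proof}
Every triple in $[0,1]^3$ that satisfies the triangle inequalities is a convex
combination of $L$. Indeed, put weight $t=\max(0,x_1+x_2+x_3-2)$ on $(1,1,1)$,
weight $(x_2+x_3-x_1-t)/2$ on $(0,1,1)$, the analogous weights on its two shifts,
and the rest on $(0,0,0)$. Now take an optimal solution $x$ of \eqref{eq:lp} and
set $x_{ii}=0$. As $S$ is affine in $(x_1,x_2,x_3)$, its value $S_{ijk}$ on any
three vertices is nonnegative.

Count the surplus of a pair in the first step that clusters one of its ends.
Condition on the set $U$ of unclustered vertices at the start of a step. If the
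pivot is $k$, the expected surplus counted in this step for distinct $i,j\in U$
is
\[
\sigma(ij\,|\,k)=f^+_{ik}f^+_{jk}J_{ij}+(f^+_{ik}f^-_{jk}+f^-_{ik}f^+_{jk})K_{ij}.
\]
This includes $k\in\{i,j\}$, because $f^+_{kk}=1$. For $i=j$ the same expression
is at most $0$, because $J_{ii}=0$ and $K_{ii}=-1$. Hence the expected surplus of
the step is at least
\[
\frac1{2|U|}\sum_{i,j,k\in U}\sigma(ij\,|\,k)=\frac1{6|U|}\sum_{i,j,k\in U}S_{ijk}\ge0 .
\]
The surpluses of the at most $n$ steps add up to $\alpha\cost(LP)-\cost(QC)$.
\end{proof}

From now on $(x_1,x_2,x_3)\in L$. Let $\pi_e=|f^-_e-x_e|$. This is the
probability that a pivot at one end of side $e$ treats that side contrary to
$x_e$. The surplus of a side is
\[
A_e=(\alpha-1)\ell_e \qquad\text{or}\qquad B_e=(\alpha+1)\ell_e-1,
\]
according as the algorithm agrees or disagrees with $x_e$. That is,
$(J_e,K_e)=(A_e,B_e)$ if $x_e=0$, and $(J_e,K_e)=(B_e,A_e)$ if $x_e=1$.

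\begin{lemma}\label{lem:bad}
If there is a $\lambda\ge0$ such that $A_e\ge2\lambda\pi_e$ and
$B_e\ge-\lambda(1-\pi_e)$ for $e=1,2,3$, then $S\ge0$.
\end{lemma}

\begin{proof}
For either value of $x_e$, the hypotheses say that
$J_e\ge\lambda(2-3x_e)f^-_e$ and $K_e\ge\lambda(3x_e-1)f^+_e$. Substituting in
\eqref{eq:S} and collecting equal products gives
\[
S\ge3\lambda\sum_{(a,b,c)}f^+_af^+_bf^-_c\,(x_a+x_b-x_c)\ge0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:three}
Under probability constraints, \QC{} with $g(d)=d$ satisfies
$E[\cost(QC)]\le3\cost(LP)$.
\end{theorem}

\begin{proof}
Here $\pi_e=\ell_e$, so for $\alpha=3$ we have $A_e=2\pi_e$ and $B_e=4\pi_e-1$.
Apply Lemma~\ref{lem:bad} with $\lambda=1$, and then Theorem~\ref{thm:reduce}.
\end{proof}

\begin{theorem}\label{thm:metric}
Under probability and triangle inequality constraints, \QC{} with $g=h$ satisfies
$E[\cost(QC)]\le1.6\cost(LP)$.
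\end{theorem}

\begin{proof}
Let $\alpha=1.6$, so that $5A_e=3\ell_e$ and $5B_e=13\ell_e-5$. By
Theorem~\ref{thm:reduce}, it suffices to prove $S\ge0$ whenever
$d_1,d_2,d_3\in[0,1]$ satisfy the triangle inequalities. All decimals below are
exact.

Call side $e$ \emph{firm} if $\pi_e=0$. By the definition of $h$, a side that is
not firm satisfies
\begin{equation}\label{eq:ramp}
\ell_e\ge0.35+0.02x_e+0.28\pi_e,\qquad\text{with equality if }\pi_e<1 .
\end{equation}

\medskip\noindent\textbf{Case 1: no side is firm.}
By \eqref{eq:ramp}, $A_e\ge0.21$ and $B_e\ge-0.09+0.728\pi_e$. So
Lemma~\ref{lem:bad} applies with $\lambda=0.1$.

\medskip\noindent\textbf{Case 2: some firm side has $x_e=1$.}
Let it be side $3$, so $f^-_3=1$. Number the other sides so that $x_2=1$, and so
that $d_1\le d_2$ if also $x_1=1$. With $u=f^+_1$, $v=f^+_2=\pi_2$ and
$N=3u+3v+7uv$, equation \eqref{eq:S} reads
\[
5S=5vK_1+3u\ell_2+N\ell_3-5uv .
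\]
This is nonnegative if $v=0$. It is nonnegative if $u=0$, since then
$d_1\ge0.63$ and so $K_1\ge0$. If $x_1=1$ and $d_1\ge\frac12$, then $\ell_1\ge u$
and $\ell_2\ge v$ because $h(d)\ge d$ on $[\frac12,1]$, and so
$5S\ge3uv+3uv-5uv\ge0$.

We may therefore assume that $u,v>0$ and $\ell_1\ge d_1$, which gives
$5K_1\ge13d_1-5$. The triangle inequality gives $\ell_3\ge\ell_2-d_1$. Hence
\[
5S\ge(13v-N)\,d_1+(3u+N)\,\ell_2-5v-5uv .
\]
By \eqref{eq:ramp} we may replace $\ell_2$ by $0.37+0.28v$. We may also replace
$d_1$ by $0.63-0.28u$: the two are equal if $u<1$, while if $u=1$ then
$d_1\le0.35$ and its coefficient is $3v-3\le0$. Expanding,
\[
5S\ge0.33u+2.41v+0.84(u^2+v^2)+1.96uv(u+v)-7.94uv .
\]
That the right side is nonnegative is exactly the sum of four AM--GM bounds:
\begin{align*}
1.69v+1.96u^2v&\ge3.64uv &&(1.69\cdot1.96=1.82^2),\\
0.33u+0.98uv^2&\ge1.12uv &&(0.33\cdot0.98>0.56^2),\\
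0.35u^2+0.84v^2&\ge1.08uv &&(0.35\cdot0.84>0.54^2),\\
0.72v+0.49u^2+0.98uv^2&\ge2.1uv &&(0.72\cdot0.49\cdot0.98>0.7^3).
\end{align*}

\medskip\noindent\textbf{Case 3: firm sides exist, and all of them have $x_e=0$.}
Let side $1$ be firm, so $f^+_1=1$ and $x_2=x_3$. Number the other sides so that
$y=\pi_2$ is at most $z=\pi_3$. If $z=0$, then all sides are firm and
$S=A_1+A_2+A_3\ge0$, so assume $z>0$. With $M=3f^+_2f^+_3+13(y+z-2yz)\ge0$, and
for either value of $x_2$, equation \eqref{eq:S} reads
\[
5S=M\ell_1+(3+10z)\ell_2+(3+10y)\ell_3-10(y+z-yz).
\]
The triangle inequality gives $\ell_1=d_1\ge|d_3-d_2|\ge\ell_3-\ell_2$. Hence
\[
5S\ge(3+10z-M)\,\ell_2+(3+10y+M)\,\ell_3-10(y+z-yz).
\]
Put $\mu=0.35+0.02x_2$. By \eqref{eq:ramp} we may replace $\ell_3$ by
$\mu+0.28z$. We may also replace $\ell_2$ by $\mu+0.28y$. Indeed, if $0<y<1$, the
two are equal. If $y=1$, then $z=1$ and $M\le3$, so the coefficient of $\ell_2$
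is positive and \eqref{eq:ramp} suffices. If $y=0$, then side $2$ is firm, so
$x_2=0$ and $M=3+10z$, and the coefficient vanishes. In terms of $s=y+z$ and
$\delta=z-y\in[0,s]$, the result is
\[
5S\ge0.28M\delta+\mu(6+10s)-9.16s+3.9(s^2-\delta^2).
\]
Note that $y+z-2yz\ge\delta$. If $x_2=1$, we use $M\ge13\delta$ and
$\delta\le s$ to get
\[
5S\ge2.22-5.46s+3.64s^2 .
\]
If $x_2=0$, then $f^+_2f^+_3=(1-y)(1-z)\ge1-s$. Thus $M\ge13\delta+3(1-s)$, and
\[
5S\ge2.1-5.66s+3.9s^2+0.84(1-s)\delta-0.26\delta^2 .
\]
This is concave in $\delta$, so it is at least the smaller of its values at
$\delta=0$ and $\delta=s$, which are
\[
2.1-5.66s+3.9s^2\qquad\text{and}\qquad2.1-4.82s+2.8s^2 .
\]
These three quadratics in $s$ are positive, since their discriminants
$29.8116-32.3232$, $32.0356-32.76$ and $23.2324-23.52$ are negative.
\end{proof}

\section{A Lower Bound for $\alpha$}

The small margins above come from the inequality itself. Take $g=h$,
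$(x_1,x_2,x_3)=(0,0,0)$ and $(d_1,d_2,d_3)=(0.3,0.3,0.6)$. Then $f^-_1=f^-_2=0$
and $f^-_3=\frac{25}{28}$, so $S=\frac65\alpha-\frac{67}{35}$. The condition
$S\ge0$ therefore fails for every $\alpha<\frac{67}{42}=1.595\ldots$\,.
\citet[Section~3]{OZ} show that no other rounding function of the weights
satisfies it with $\alpha\le1.55$; we neither use nor reprove that result. Both
statements are limits on the triangle-based analysis, not on the true ratio of
the algorithm.

\section{Conclusion}

Both guarantees of \QC{} follow from the nonnegativity of one expression $S$. A
bad-triangle argument proves it for the factor $3$, and also for the factor $1.6$
when no side is firm. Eliminating a firm side leaves inequalities that can be
checked by hand.

\end{document}
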